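\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\df}{\mathfrak{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cov}{\mathsf{c}}
\newcommand{\bet}{\boldsymbol{\eta}}
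\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Dry friction under colored noise:\\[2pt]
the sharp white-noise error and the probability of sticking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The velocity of a body subject to dry friction and to a colored noise of correlation time $\eps^2$ is commonly approximated by a diffusion. For threshold indicators, Guo (2026) bounded the bias of this approximation by $O(\eps)$ up to a logarithm, observed the order $\eps^2$ numerically, and left its proof open.

In this paper, the order $\eps^2$ is proved in total variation, hence for all bounded measurable observables of the velocity at a fixed time. The result holds in every dimension, for the subgradient flow of any finite convex potential of polynomial growth. The components of the noise are independent copies of a linear functional of a multivariate Ornstein--Uhlenbeck process with a non-degenerate white-noise limit. The error is identified up to $o(\eps^2)$ in total variation. It consists of a bulk term and an explicit layer of width $\eps$ around the kinks of the potential. For scalar dry friction the order $\eps^2$ is exact. If moreover the noise is exponentially correlated, the probability of sticking is shown to be asymptotic to a constant times $\eps^5$, whereas the unified colored noise approximation predicts the order $\eps^2$.
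\end{abstract}

\section{Introduction}\label{sec:intro}
A body sliding with Coulomb friction of strength $\mu>0$, viscous friction $\gamma\ge0$ and a constant force $\ell$ has a velocity that follows the subgradient flow of
\begin{equation}\label{eq:dry}
U(v)=\mu|v|+\tfrac{\gamma}{2}v^2-\ell v,\qquad v\in\R .
\end{equation}
Planar friction and systems with several contacts lead to other non-smooth convex potentials on $\R^d$. With a random load $\xi^\eps$ of correlation time $\eps^2$, the equation of motion is
\begin{equation}\label{eq:model}
\dot V^\eps(t)+\partial U\big(V^\eps(t)\big)\ni\xi^\eps(t),\qquad V^\eps(0)=v_0,\quad t\in[0,T].
\end{equation}
As $\eps\downarrow0$, $V^\eps$ converges to a diffusion $V^0$, whose law is well understood for \eqref{eq:dry} \cite{dG05,TVJ10}. Two questions about the difference between the two laws have remained open.

The first is its size. Garnier and Mertz \cite{GM22} introduced a control variate method because the white-noise bias can be significant and is hard to assess. They bound it by $O(\eps^2)$ for smooth observables. Reliability analysis needs threshold indicators. For these, Guo \cite[Corollary~3.1]{Guo26} proved the bound $O(\eps\sqrt{\log(1/\eps)})$ in the model \eqref{eq:dry}, found exponents close to $2$ in simulations, and left the gap as an open problem. That bound controls the expected absolute difference along coupled paths, so it cannot detect the cancellations that produce the order $\eps^2$.

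The second is its shape. A colored load lets the body stick, so the law of $V^\eps(T)$ has an atom at $0$. The classical expansions in the correlation time \cite{Fox86,HJ95,Fod16} are formal and involve second derivatives of $U$, which are Dirac masses here. Geffert and Just \cite{GJ17} applied the unified colored noise approximation \cite{JH87} to a smoothed friction law. For $\mu=1$ and $\gamma=\ell=0$, their formula \cite[(12)]{GJ17} gives a stationary sticking probability asymptotic to $2\eps^2$.

Some related results are known for other approximations. A Wong--Zakai theorem for singular drifts, in which the drift is also smoothed, is proved in \cite{LRS22}. For the Euler scheme, the error on measurable observables has an expansion when the coefficients are smooth \cite{BT96}. It is of first order in total variation, up to a logarithm, for scalar drifts of bounded variation \cite{BJ22}. Both results on the Euler scheme use the smoothing effect of Gaussian increments. In \eqref{eq:model} the forcing is continuous, friction dominates it at short times, and the flow collapses sets of positive volume.

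\subsection{Contributions}
Let $q^\eps_T$ be the law of $V^\eps(T)$ and $p_T$ the density of $V^0(T)$.

\paragraph{Main results.}
Let $U$ be finite and convex with polynomial growth on $\R^d$, and let the noise have independent identically distributed components of the class considered in \cite{GM22,Guo26}. Theorem~\ref{thm:main} states that
\[
q^\eps_T=p_T+\eps^2\big(\theta\,r_T+p_T\;\cK_\eps*\Delta U\big)+o(\eps^2)\qquad\text{in total variation.}
\]
Here $\Delta U$ is the distributional Laplacian, $\cK_\eps$ is an explicit kernel of width $\eps$ and integral $\theta$, and $r_T\in L^1$ does not depend on the noise. Nothing is assumed about the singular set of $U$, and $v_0$ may lie on it.

Theorem~\ref{thm:stick} concerns \eqref{eq:dry} with exponentially correlated noise of unit intensity. It states that
\[
\PP\big(V^\eps(T)=0\big)\sim\frac{\mm}{\sqrt\pi}\,\mu^4\,p_T(0)\,\eps^5 ,
\]
with a universal constant $\mm\in(0,\infty)$. The same law holds in the stationary state of pure dry friction. Thus the prediction $2\eps^2$ has the wrong order. By Theorem~\ref{thm:main}, an excess mass $2\mu p_T(0)\eps^2$ does gather near $0$, but it is carried by sliding bodies with velocities of order $\eps$.

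The proof of Theorem~\ref{thm:main} starts from the Furutsu--Novikov formula \cite{Nov65,HJ95}, which expresses the error through the Jacobian matrix of the flow. Convexity bounds the deviation of this matrix from the identity by the fraction of volume that the flow destroys. The divergence theorem bounds that fraction by the regularity of the law. The regularity is obtained by switching off the drift on a short final interval, as in \cite{DF13}, and iterating over scales. This reaches scales below $\eps^2$ with no bound on $D^2U$.

\paragraph{Consequences.}
The bias is $O(\eps^2)$ for every bounded measurable observable, which answers the question of \cite{Guo26} (Corollary~\ref{cor:bias}). For \eqref{eq:dry}, the total variation distance is of exact order $\eps^2$, and the leading bias of a threshold indicator is an explicit white-noise quantity (Corollary~\ref{cor:dry}).

\subsection{Organization and notation}
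Section~\ref{sec:model} describes the model. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} compares them with published simulations, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:colored} contains the estimates on the colored-noise flow and Appendix~\ref{app:white} those on the diffusion.

We write $\tau\triangleq\eps^2$, $G_s$ for the density of $\mathcal N(0,sI)$, and $\|\rho\|\triangleq\sup_{|f|\le1}\int f\,\dd\rho$ for the total variation norm. For matrices, $|A|$ is the operator norm and $A:A'=\tr(A^\top A')$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. Constants $c,C>0$ may change from line to line. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le C_\delta\eps^{-\delta}X'$ for every $\delta>0$. A quantity is \emph{negligible} if it is $O(\eps^n)$ for every $n$. Throughout, $\eps$ is small.

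\section{Model and mathematical preliminaries}\label{sec:model}
The dimension $d\ge1$, the time $T>0$ and the initial velocity $v_0\in\R^d$ are fixed.

\subsection{The friction inclusion}
\begin{assumption}[convex potential]\label{ass:U}
$U:\R^d\to\R$ is convex, and $|k|\le C_U(1+|v|)^{n_U}$ for all $v$ and all $k\in\partial U(v)$.
\end{assumption}

This covers \eqref{eq:dry}, hence the three regimes of \cite{Guo26}. It also covers $\mu|v|$ on $\R^2$ and chains with potential $\sum_i\mu_i|v_{i+1}-v_i|$. The distribution $\Delta U$ is a nonnegative Radon measure.

For a continuous path $w$ with $w(0)=0$, there is a unique continuous $v$ such that $v(t)=v(0)-\int_0^tk+w(t)$ with $k\in\partial U(v)$ a.e.\ \cite[Chapter~4]{PR14}. Differentiating $|v-v(0)-w|^2$ and using the monotonicity of $\partial U$ gives
\begin{equation}\label{eq:apriori}
|v(t)-v(0)-w(t)|\le C_U\,t\,\Big(1+|v(0)|+\sup_{s\le t}|w(s)|\Big)^{n_U}.
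\end{equation}
If $\bar v$ is driven by the same $w$ in another convex potential $\bar U$, the subgradient inequality gives
\begin{equation}\label{eq:stab}
|v(t)-\bar v(t)|^2\le|v(0)-\bar v(0)|^2+4t\sup|U-\bar U|,
\end{equation}
where the supremum is taken along the two paths.

\subsection{Colored noise}
\begin{assumption}[colored noise]\label{ass:noise}
Let $\mathbf A\in\R^{m\times m}$ have eigenvalues with positive real parts, and let $\mathbf K\in\R^{m\times m'}$ and $\mathbf r\in\R^m$ be such that $\mathbf e\triangleq\mathbf K^\top\mathbf A^{-\top}\mathbf r$ is a unit vector. Let $\mathbf W_1,\dots,\mathbf W_d$ be independent Brownian motions in $\R^{m'}$. The components of the noise are $\xi^\eps_i\triangleq\mathbf r\cdot\bet_i/\eps$, where the $\bet_i$ are independent stationary solutions of
\[
\dd\bet_i=-\eps^{-2}\mathbf A\bet_i\,\dd t+\eps^{-1}\mathbf K\,\dd\mathbf W_i .
\]
\end{assumption}

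Any $\mathbf e\ne0$ is reduced to a unit vector by rescaling the velocity. For $d=1$ these are therefore the assumptions of \cite{Guo26}. With the standard Brownian motion $B\triangleq(\mathbf e\cdot\mathbf W_i)_{i\le d}$, the integrated forcing is
\begin{equation}\label{eq:N}
N^\eps_i(t)\triangleq\int_0^t\xi_i^\eps=B_i(t)-\eps\,\mathbf r^\top\mathbf A^{-1}\big(\bet_i(t)-\bet_i(0)\big).
\end{equation}
The velocities $V^\eps$ and $V^0$ start from $v_0$ and are driven by $w=N^\eps$ and $w=B$. We write $N_{s,t}\triangleq N^\eps(t)-N^\eps(s)$.

Each $\xi^\eps_i$ has covariance $\cov_\eps(t)=\tau^{-1}\cov(t/\tau)$, where $\cov$ is even, decays exponentially and has integral $1$. Hence $N_{s,s+\tau a}$ has density $G_{\tau\Gamma(a)}$, where
\[
\Gamma(a)\triangleq2\int_0^a(a-t)\,\cov(t)\,\dd t,\qquad 0<\Gamma(a)\le Ca,\qquad 1-\Gamma'(a)=2\int_a^\infty\cov\qquad(a>0).
\]
In particular $\sup_{t\le T}|N^\eps(t)|$ has Gaussian tails, uniformly in $\eps$. The \emph{layer kernel} and its integral are
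\begin{equation}\label{eq:K}
\cK_\eps\triangleq\int_0^\infty\big(1-\Gamma'(a)\big)\,G_{\eps^2\Gamma(a)}\,\dd a=\eps^{-d}\cK_1(\cdot/\eps),\qquad
\theta\triangleq\int\cK_\eps=2\int_0^\infty t\,\cov(t)\,\dd t .
\end{equation}
The noise is called \emph{exponentially correlated} if $m=m'=1$ and $\mathbf A=\mathbf K=\mathbf r=1$. Then $\Gamma(a)=a-1+e^{-a}$ and $\theta=1$.

\subsection{Semigroups and volume loss}\label{sec:semigroups}
The diffusion has generator $\cL=\frac12\Delta-\nabla U\cdot\nabla$ and semigroup $P_t$. The density $p_t$ of $V^0(t)$ is continuous and positive (Lemma~\ref{lem:white}). For an observable $f$ we set $u_t\triangleq P_{T-t}f$.

The pair $(V^\eps,\bet)$, with $\bet=(\bet_i)_{i\le d}$, is Markov. We denote its filtration by $\cF_t$ and its transition kernel by $\cP_t$. The kernel for $U=0$ is $\cQ_t$, and the stationary law of $\bet$ is $\varpi$. The regularity in $v$ of a law $\rho$ of $(v,\bet)$ at scale $r$ is measured by
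\[
\Omega(\rho,r)\triangleq r^{-1}\sup_{|a|\le r}\|\rho(\cdot+a,\cdot)-\rho\|\le 2/r .
\]
We use the scales
\begin{equation}\label{eq:scales}
\nu\triangleq m+d(m-1),\qquad\sigma(s)\triangleq\sqrt s\,\min\{1,s/\tau\}^\nu,\qquad s_*\triangleq\eps^{2+1/(4\nu+2)} .
\end{equation}
They satisfy $\sigma(s_*)=\eps^{5/4}$ and $\eps^{9/4}\le s_*\le\tau$.

When $U$ is smooth, $\Phi_{s,t}$ is the flow of \eqref{eq:model} and $J(t,s)\triangleq D\Phi_{s,t}(V^\eps(s))$. Thus $\partial_tJ=-D^2U(V^\eps(t))J$. The \emph{volume loss} is
\[
\df(s,t)\triangleq1-\det J(t,s)=1-\exp\Big(-\int_s^t\Delta U(V^\eps(r))\,\dd r\Big)\in[0,1].
\]
It is increasing and subadditive as a function of the interval $[s,t]$.

\section{Main results}\label{sec:main}
\subsection{The law of the velocity}
The two theorems are proved in Sections~\ref{sec:proof-main} and~\ref{sec:proof-stick}.

\begin{theorem}[Expansion in total variation]\label{thm:main}
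Under Assumptions~\ref{ass:U} and~\ref{ass:noise}, there is $r_T\in L^1(\R^d)$, depending only on $U$, $v_0$ and $T$, such that
\begin{equation}\label{eq:main}
\big\|q^\eps_T-p_T-\eps^2\big(\theta\,r_T+p_T\;\cK_\eps*\Delta U\big)\big\|=o(\eps^2)\qquad(\eps\downarrow0).
\end{equation}
In particular, $\|q^\eps_T-p_T\|\le C\eps^2$. The function $r_T$ is given by \eqref{eq:rT}.
\end{theorem}

For the second theorem, let $Y^{v,x}$ solve $\dot Y+\partial|\cdot|(Y)\ni x+B(t)$ with $Y(0)=v$, where $B$ is a real Brownian motion. Here the force itself is Brownian. Set
\[
\mm(R)\triangleq\int_{\R^2}\PP\big(Y^{v,x}(R)=0\big)\,\dd v\,\dd x .
\]

\begin{theorem}[Probability of sticking]\label{thm:stick}
As $R\uparrow\infty$, $\mm(R)$ increases to a limit $\mm\in(0,\infty)$. Let $d=1$, let $U$ be given by \eqref{eq:dry}, and let the noise be exponentially correlated.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt]
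\item As $\eps\downarrow0$, $\ \eps^{-5}\,\PP(V^\eps(T)=0)\to\pi^{-1/2}\,\mm\,\mu^4p_T(0)$.
\item If $\gamma=\ell=0$ and $(V^\eps,\xi^\eps)$ is instead started from an invariant law, then $\eps^{-5}\,\PP(V^\eps(T)=0)\to\pi^{-1/2}\,\mm\,\mu^5$.
\end{enumerate}
\end{theorem}

The exponent has a simple origin. The load lies in the sticking range with probability of order $\eps$ and crosses it in a time of order $\eps^4$. Only velocities of order $\eps^4$ can be stopped in that time.

\subsection{Consequences}
Assumptions~\ref{ass:U} and~\ref{ass:noise} are in force. We write $\mathrm I^\eps\triangleq\E[f(V^\eps(T))]$ and $\mathrm I^0\triangleq\E[f(V^0(T))]$. The proofs are in Section~\ref{sec:proof-cor}.

\begin{corollary}[Bias of the white-noise approximation]\label{cor:bias}
For every bounded Borel $f$, $|\mathrm I^\eps-\mathrm I^0|\le C\eps^2\sup|f|$. If $f$ is also continuous almost everywhere for the singular part of $\Delta U$, then
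\[
\mathrm I^\eps=\mathrm I^0+\theta\,\eps^2\Lambda(f)+o(\eps^2),\qquad\Lambda(f)\triangleq\int f\,r_T\,\dd v+\int f\,p_T\,\dd(\Delta U).
\]
\end{corollary}

For such observables, the spectrum of the noise enters the leading bias only through $\theta$.

\begin{corollary}[Scalar dry friction]\label{cor:dry}
Let $d=1$ and let $U$ be given by \eqref{eq:dry}.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt]
\item $\eps^{-2}\|q^\eps_T-p_T\|\to|\theta|\,\|r_T+\gamma p_T\|_{L^1}+2\mu\,p_T(0)\,\|\cK_1\|_{L^1}$, and this limit is positive.
\item If $f$ is bounded, Borel and constant near $0$, then, with the convention $U'(0)=-\ell$,
\begin{equation}\label{eq:Lambda}
\Lambda(f)=\big(\partial_tu_0-U'u_0'\big)(v_0)+\frac\gamma2\int_0^T\!\!\int_\R p_t'u_t'\,\dd v\,\dd t+2\mu\int_0^Tp_t(0)\,\big(\partial_tu_t+\ell u_t'\big)(0)\,\dd t .
\end{equation}
\end{enumerate}
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}
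For large $L$, let $U_L(v)\triangleq\inf_y\{U(y)+L|v-y|\}$. This function is convex and $L$-Lipschitz. It equals $U$ wherever $U$ has a subgradient of norm at most $L$, and it satisfies Assumption~\ref{ass:U} with the same constants.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
\emph{Step 1 (regularization).} Take $L=\log^n(1/\eps)$ with $n$ large, and set
\begin{equation}\label{eq:tU}
\tU\triangleq G_{\eps^{24}}*U_L .
\end{equation}
This potential is smooth, convex and $L$-Lipschitz, and it satisfies Assumption~\ref{ass:U} uniformly in $\eps$. Outside a negligible event, $|N^\eps|$ and $|B|$ stay below $\log(1/\eps)$ on $[0,T]$. By \eqref{eq:apriori}, $V^\eps$ and $V^0$ then stay in a ball on which $U_L=U$. By \eqref{eq:stab}, they then differ by $O_\prec(\eps^6)$ from the velocities $\widetilde V^\eps$ and $\widetilde V^0$ in the potential $\tU$.

Let $|f|\le1$ and $f_\eps\triangleq G_{\eps^6}*f$, so that $|\nabla f_\eps|\le C\eps^{-3}$. Proposition~\ref{prop:reg}, applied to $U_L$, gives $\|q_T^\eps-G_{\eps^6}*q_T^\eps\|\prec s_*$. The same bound holds for $p_T$ by \eqref{eq:p}. Hence
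\begin{equation}\label{eq:reduce}
\mathrm I^\eps-\mathrm I^0=\E f_\eps\big(\widetilde V^\eps(T)\big)-\E f_\eps\big(\widetilde V^0(T)\big)+O_\prec(s_*).
\end{equation}
Up to \eqref{eq:assembly}, all objects refer to $\tU$ and $f_\eps$. We drop the tildes and write $V_t=V^\eps(t)$. The laws of $V_t$ and $(V_t,\bet(t))$ are $q_t$ and $\rho_t$. All bounds are uniform in $f$. By Lemma~\ref{lem:hess},
\begin{equation}\label{eq:hess}
\|D^2P_sf_\eps\|_\infty\prec s^{-1},\qquad\int_0^T\|D^2P_sf_\eps\|_\infty\,\dd s\prec1 .
\end{equation}

\emph{Step 2 (an exact identity).} The derivative of $V_t$ with respect to $\xi^\eps(s)$ is $J(t,s)$. Gaussian integration by parts gives the Furutsu--Novikov formula
\[
\E\big[\xi^\eps(t)\cdot\nabla u_t(V_t)\big]=\int_0^t\cov_\eps(t-s)\,\E\big[D^2u_t(V_t):J(t,s)\big]\dd s .
\]
Differentiate $\E u_t(V_t)$, and use $(\partial_t+\cL)u=0$ and $\int_0^t\cov_\eps=\frac12\Gamma'(t/\tau)$. This yields
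\begin{equation}\label{eq:FN}
\begin{aligned}
\E f_\eps(V_T)-u_0(v_0)={}&-\frac12\int_0^T\big(1-\Gamma'(t/\tau)\big)\,\E\,\Delta u_t(V_t)\,\dd t\\
&-\int_0^T\!\!\int_0^t\cov_\eps(t-s)\,\E\big[D^2u_t(V_t):(I-J(t,s))\big]\dd s\,\dd t .
\end{aligned}
\end{equation}

\emph{Step 3 (rough bounds).} By Lemma~\ref{lem:convex}, $|I-J|\le3\df$. Let $M(t)\triangleq\int_0^t|\cov_\eps(t-s)|\,\E\df(s,t)\,\dd s$. Use $\df\le1$ for $s\le s_*$, the bound \eqref{eq:loss} for $s\ge s_*$, and $\int_{s_*}^\tau\dd s/\sigma(s)\le\eps^{3/4}$. We obtain
\begin{equation}\label{eq:M}
\int_0^tM\prec s_*+\tau\sqrt t\quad(t\le T),\qquad M(t)\prec\tau/\sqrt t\quad(\eps/2\le t\le T).
\end{equation}
Now apply \eqref{eq:FN} with a horizon $t\in[\eps,T]$ in place of $T$, split the time integrals at $t/2$, and use \eqref{eq:hess} and \eqref{eq:M}. Removing the mollification of $f$ costs $O_\prec(s_*/\sqrt t)$, as in Step~1. Therefore $\|q_t-p_t\|\prec\tau/t$.

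Fix $t\in[2\eps,T]$, and set $t_0\triangleq t-\eps^{3/2}$ and $\bar s\triangleq\tau\log^2(1/\eps)$. We claim that
\begin{equation}\label{eq:joint}
\|\rho_{t_0}-p_t\otimes\varpi\|\prec\eps/t .
\end{equation}
Let $t_1=t_0-\bar s$ and $\rho'=G_\tau*\rho_{t_1}$, the convolution being in $v$. By \eqref{eq:Omega} and Propositions~\ref{prop:step} and~\ref{prop:reg}, $\|\rho_{t_0}-\rho'\cQ_{\bar s}\|\prec\eps/\sqrt t$ and $\|\nabla_v\rho'\|\prec1/\sqrt t$. The measure $\rho'\cQ_{\bar s}$ is the law of $(X+N_{t_1,t_0},\bet(t_0))$, where $(X,\bet(t_1))\sim\rho'$. Outside a negligible event, $|N_{t_1,t_0}|\le\eps\log^2(1/\eps)$. Conditioning on $\bet(t_1)$ and the later Brownian increments shows that dropping $N_{t_1,t_0}$ costs $O_\prec(\eps/\sqrt t)$. The Ornstein--Uhlenbeck process mixes exponentially in total variation on the support of $\varpi$. So the law of $(X,\bet(t_0))$ is at negligible distance from $(G_\tau*q_{t_1})\otimes\varpi$. Finally, $\|G_\tau*q_{t_1}-p_t\|\prec\eps/t$ by the bound on $\|q_{t_1}-p_{t_1}\|$ and \eqref{eq:p}. This proves \eqref{eq:joint}.

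\emph{Step 4 (the Jacobian to leading order).} Let $t\in[2\eps,T]$ and $0\le t-s\le\bar s$, and let $\psi$ be Borel with $|\psi|\le1$. We show that
\begin{equation}\label{eq:response}
\E\big[\psi(V_t)(I-J(t,s))\big]=\int_0^{t-s}\!\!\int\psi\,p_t\;G_{\tau\Gamma(r/\tau)}*D^2U\,\dd v\,\dd r+O_\prec(s_*/t).
\end{equation}
Let $t'\triangleq t-s_*$. If $s\ge t'$, both terms are $O_\prec(s_*/\sqrt t)$ by \eqref{eq:loss} and \eqref{eq:trace}. Assume $s<t'$.

First we replace $I-J(t,s)$ by
\[
\Xi\triangleq J(s,t_0)-J(t',t_0)=\big(I-J(t',s)\big)J(s,t_0).
\]
The difference is $(I-J(t,t'))J(t',s)+(I-J(t',s))(I-J(s,t_0))$. Its norm is at most
\[
3\df(t',t)+9\df(s-s_*,s)+9\df(s,t)\,\df(t_0,s-s_*).
\]
By \eqref{eq:loss}, the first two terms have expectation $O_\prec(s_*/\sqrt t)$. So has the third, because $\E[\df(s,t)\mid\cF_{s-s_*}]\prec\eps^{3/4}$ and $\E\df(t_0,s-s_*)\prec\eps^{3/2}/\sqrt t$.

Next we smooth $\psi$. The matrix $\Xi$ is $\cF_{t'}$-measurable, $|\Xi|\le3\df(s,t)$, and $\E|\Xi|\prec\tau/\sqrt t$. Let $\bar\psi\triangleq\cQ_{s_*}\psi$. Proposition~\ref{prop:step}(ii) gives $|\cP_{s_*}\psi-\bar\psi|\prec\eps^{3/4}$, and \eqref{eq:Qsmooth} gives $|\nabla_v\bar\psi|\le C\eps^{-5/4}$. Also $|V_{t'}-V_{t_0}-N_{t_0,t'}|\le\delta\triangleq L\eps^{3/2}$. Hence, up to $O_\prec(s_*/\sqrt t)$, the left side of \eqref{eq:response} equals
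\[
\E\big[\bar\psi\big(V_{t_0}+N_{t_0,t'},\bet(t')\big)\,\Xi\big].
\]
This is the integral against $\rho_{t_0}$ of a function of the state at time $t_0$. By \eqref{eq:loss}, that function is uniformly $O_\prec(\tau/\sigma(s-t_0))=O_\prec(\eps^{5/4})$. By \eqref{eq:joint}, replacing $\rho_{t_0}$ by $p_t\otimes\varpi$ costs $O_\prec(\eps^{9/4}/t)$. We arrive at
\begin{equation}\label{eq:restart}
\E\int p_t(x)\,\bar\psi\big(x+N_{t_0,t'},\bet(t')\big)\,D\Psi(x)\,\dd x,\qquad\Psi(x)\triangleq\int_s^{t'}\nabla U\big(\Phi_{t_0,r}(x)\big)\dd r .
\end{equation}

Now we remove the drift from the flow. Let $\Psi^0(x)\triangleq\int_s^{t'}\nabla U(x+N_{t_0,r})\,\dd r$. By Lemma~\ref{lem:convex}(ii),
\[
|\Psi(x)-\Psi^0(x)|\le C\delta\int_s^{t'}\Delta(G_{\delta^2}*U)(x+N_{t_0,r})\,\dd r .
\]
The gradient of $p_t\bar\psi$ is at most $C\eps^{-5/4}g_t$, with $g_t$ as in \eqref{eq:p}. Integrate by parts in $x$ and use \eqref{eq:trace}. Replacing $\Psi$ by $\Psi^0$ in \eqref{eq:restart} then costs $O_\prec(\eps^{-5/4}\delta\tau/\sqrt t)=O_\prec(\eps^{9/4}/\sqrt t)$.

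By the Markov property of $\bet$, the factor $\bar\psi$ may now be replaced by $\psi(x+N_{t_0,t})$. The substitution $v=x+N_{t_0,t}$ gives
\[
\E\int\psi(v)\,p_t(v-N_{t_0,t})\int_s^{t'}D^2U(v-N_{r,t})\,\dd r\,\dd v .
\]
By \eqref{eq:p} and \eqref{eq:trace}, replacing $p_t(v-N_{t_0,t})$ by $p_t(v)$ costs $O_\prec(\tau\,\E|N_{t_0,t}|/t)=O_\prec(\eps^{11/4}/t)$. Extending the inner integral from $t'$ to $t$ costs $O_\prec(s_*/\sqrt t)$. Since $N_{r,t}$ has density $G_{\tau\Gamma((t-r)/\tau)}$, this proves \eqref{eq:response}.

\emph{Step 5 (conclusion).} Consider the second line of \eqref{eq:FN}. The times $t\le2\eps$ contribute $O_\prec(s_*)$ by \eqref{eq:M}, and the region $t-s>\bar s$ is negligible. Elsewhere we apply \eqref{eq:response} to the entries of $D^2u_t$. By \eqref{eq:hess} the errors add up to $O_\prec(s_*)$. Moreover,
\[
\int_0^\infty\cov_\eps(b)\int_0^bG_{\tau\Gamma(r/\tau)}\,\dd r\,\dd b=\frac\tau2\,\cK_\eps .
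\]
By \eqref{eq:trace}, restoring the times $t\le2\eps$ in the resulting integral costs $O_\prec(\tau\sqrt\eps)$. So the second line of \eqref{eq:FN} equals
\[
-\frac\tau2\int_0^T\!\!\int p_t\,(\cK_\eps*D^2U):D^2u_t\,\dd v\,\dd t+O_\prec(s_*).
\]

In the first line of \eqref{eq:FN}, the times $t\le s_*$ contribute $O_\prec(s_*)$ and the times $t\ge\bar s$ are negligible. In between, Proposition~\ref{prop:step}(ii) shows that the law of $V_t$ is within $O_\prec(\eps^{3/4})$ of $G_{\tau\Gamma(t/\tau)}(\cdot-v_0)$. By \eqref{eq:u0}, $\Delta u_t$ can then be replaced by $\Delta u_0$. So the first line equals $-\frac\tau2\,\cK_\eps*\Delta u_0(v_0)+O_\prec(s_*)$.

With the functional $\cE_s$ of \eqref{eq:Es}, these two estimates and \eqref{eq:reduce} give
\begin{equation}\label{eq:assembly}
\mathrm I^\eps-\mathrm I^0=\tau\int_0^\infty\big(1-\Gamma'(a)\big)\,\cE_{\tau\Gamma(a)}(f_\eps)\,\dd a+O_\prec(s_*).
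\end{equation}
We return to the original $U$ and $p_T$. Fix $a>0$, and let $s=\tau\Gamma(a)$ and $\phi=r_T+p_T\,G_s*\Delta U$. By Proposition~\ref{prop:limit}, $\cE_s(f_\eps)-\int f_\eps\phi\to0$ uniformly in $f$. Also $\|G_{\eps^6}*\phi-\phi\|_{L^1}\to0$, because the gradient of $p_T\,G_s*\Delta U$ has $L^1$ norm $O(1/\eps)$. The bound in Proposition~\ref{prop:limit} allows dominated convergence in $a$. Since $O_\prec(s_*)=o(\tau)$, \eqref{eq:main} follows. The same bound shows that $p_T\,\cK_\eps*\Delta U$ is bounded in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:stick}}\label{sec:proof-stick}
Here $\dd\xi^\eps=\tau^{-1}(-\xi^\eps\dd t+\dd B)$ and $\sigma(s)=\sqrt s\min\{1,s/\tau\}$. We take $(V^\eps,\xi^\eps)$ as the state. Fix $L>1+\mu+\gamma+|\ell|$, so that $U_L=U$ on $[-1,1]$. Let $p=p_T$ in case (a) and $p(v)=\mu e^{-2\mu|v|}$ in case (b). Below, $R$ is a large parameter, constants do not depend on $R$, and $\eps$ is small depending on $R$.

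\emph{Step 1 (reduction to a short interval).} We choose $b=b(\eps)\to0$ with $b\ge\sqrt\eps$ such that the law $q$ of $V^\eps(T-b)$ satisfies
\begin{equation}\label{eq:H}
\sup_{b/2\le b'\le2b}\|G_{b'}*q-p\|_\infty\to0 ,
\end{equation}
and such that $U$ may be replaced by $U_L$ on $[T-b,T]$.

In case (a), take $b=\sqrt\eps$. By \cite[Proposition~B.2]{Guo26}, $\E\sup_{t\le T}|V^\eps(t)-V^0(t)|\le C\eps\sqrt{\log(1/\eps)}$. Since $G_{b'}$ is $C/b$-Lipschitz, \eqref{eq:H} follows from \eqref{eq:p}. Outside a negligible event, $N^\eps$ oscillates by less than $1/2$ on $[T-b,T]$. A solution for $U$ or for $U_L$ that ends at $0$ then stays in $(-1,1)$ on that interval. So the replacement changes $\PP(V^\eps(T)=0)$ by a negligible amount.

In case (b), $U_L=U$. Extend the stationary process to negative times. It has a last zero before time $0$, since otherwise $|V^\eps(-t)|\to\infty$. Hence $|V^\eps(0)|\le\sup_{t\ge0}(|N_{-t,0}|-\mu t)$, which is tight uniformly in $\eps$. (The same bound for the solution started at $0$ shows that invariant laws exist.) The solution depends continuously on the initial value and the forcing, by \eqref{eq:stab} and \cite[Proposition~B.1]{Guo26}. By \eqref{eq:N}, every limit point of $q$ is therefore invariant for the diffusion, and so equals $p$. Thus \eqref{eq:H} holds if $b\to0$ slowly enough.

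From now on the potential is $U_L$.

\emph{Step 2 (Gaussian comparison).} For $z=(v,x)$, the law $\cQ_s(z,\cdot)$ is Gaussian with mean $(v+\tau(1-e^{-s/\tau})x,\,e^{-s/\tau}x)$. By Lemma~\ref{lem:control}(a), the conditional variance of its first coordinate given the second is at least $c\,\sigma(s)^2$.

Let $\tau^2\le a\le s\le b$ and $e_s\triangleq\int_a^s\sigma$. Let $\phi_s^\pm(z,\cdot)$ be the Gaussian density obtained from $\cQ_s(z,\cdot)$ by adding $\pm e_s$ to the variance of the first coordinate. Put $\iota\triangleq\tau/\sqrt a+\sqrt b$. Then $\int_a^b\sigma^{-1}\le2\iota$ and $e_s\le\iota\,\sigma(s)^2$, so $\phi^-_s$ is well defined when $\iota$ is small. We claim that
\begin{equation}\label{eq:compare}
e^{-C\iota}\phi^-_s(z,\cdot)\le\delta_z\cP_{s-a}\cQ_a\le e^{C\iota}\phi^+_s(z,\cdot),
\end{equation}
the lower bound being valid for small $\iota$.

Fix the second argument. Then $\partial_s\phi^\pm=\mathcal G\phi^\pm\pm\frac12\sigma\,\partial_v^2\phi^\pm$, where $\mathcal G$ is the generator of $\cQ$. With $l=\partial_v\log\phi^\pm$ we have $\partial_v^2\phi^\pm=(l^2-\varkappa)\phi^\pm$, where the inverse conditional variance $\varkappa$ is at most $C\sigma^{-2}$. By It\^o's formula, $\phi^\pm_{s-t}(V^\eps(t),\xi^\eps(t))$ has drift
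\[
\big(\mp\tfrac12\sigma(l^2-\varkappa)-kl\big)\phi^\pm,\qquad|k|\le L,\quad\sigma=\sigma(s-t).
\]
Since $|kl|\le\frac12\sigma l^2+L^2/(2\sigma)$, this drift is at most $C\phi^+/\sigma$ for the upper sign and at least $-C\phi^-/\sigma$ for the lower sign. Gronwall's inequality on $[0,s-a]$ gives \eqref{eq:compare}.

\emph{Step 3 (the law at scale $\tau^2$).} Let $Z$ be the value of $(\tau^{-2}V^\eps,\xi^\eps)$ at time $T-R\tau^2$. Let $Z'$ be the same variable when the potential is switched off during the preceding interval of length $R\tau^2$. Then $Z-Z'\in[-LR,LR]\times\{0\}$.

Apply \eqref{eq:compare} from time $T-b$, with $a=R\tau^2$ and $s=b-R\tau^2$. The covariance matrix of $\cQ_s$ has diagonal entries $s+O(\tau)$ and $\varsigma\sim1/(2\tau)$, and a bounded off-diagonal entry. Also $e_s=o(b)$. Hence
\[
\phi^\pm_s\big((v,x),(v',x')\big)=G_\varsigma\big(x'-e^{-s/\tau}x\big)\,G_{b'}\big(v'-v-\alpha_1\tau x-\alpha_2\tau x'\big),
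\]
with $b'\sim b$ and bounded $\alpha_1,\alpha_2$. Integrate against the law at time $T-b$. The term $e^{-s/\tau}x$ has a negligible effect. Dropping $\alpha_1\tau x$ changes the mean of the second factor by $O(\eps/b)=o(1)$. By \eqref{eq:H}, the density of $Z'$ is at most $C\eps^5$ everywhere, and on compact sets it equals
\begin{equation}\label{eq:Zdensity}
\eps^5\,\pi^{-1/2}p(0)\,\big(1+O(R^{-1/2})+o(1)\big).
\end{equation}

\emph{Step 4 (the last interval).} Let $S_R(v,x)$ be the probability that $V^\eps(R\tau^2)=0$ when the initial state is $(\tau^2v,x)$. Then $\PP(V^\eps(T)=0)=\E S_R(Z)$.

For every initial state and every $s>0$, the event $\{V^\eps(s)=0,\ |\xi^\eps(s)|>L\}$ is null. Indeed, write $\xi^\eps=\xi'+\zeta h$ on $[0,s]$, where $h(r)=r(s-r)$ and $\zeta$ is a non-degenerate Gaussian variable independent of $\xi'$. Fix $\xi'$ with $|\xi'(s)|>L$, and suppose that two values $\zeta_1<\zeta_2$ both give $V^\eps(s)=0$. The difference $D$ of the two solutions is nonnegative because $h\ge0$. Just before $s$, both solutions lie in $(-1,1)$ and strictly on the same side of $0$. There $\dot D=-\gamma D+(\zeta_2-\zeta_1)h$, so $D(s)>0$, a contradiction.

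In rescaled variables, the density at the origin of $\cQ_{\tau^2}(z,\cdot)$ is bounded below for $z\in\{0\}\times[-L,L]$. Hence \eqref{eq:compare}, with $a=\tau^2$ and $s=(R+1)\tau^2$, bounds $S_R(z)$ by a constant times the rescaled density $\phi_s^+(z,0)$. As $\eps\to0$, the rescaled kernel $\cQ_s$ tends to that of integrated Brownian motion at time $R+1$, and the rescaled $e_s$ is $O(R^{5/2})$. Therefore
\begin{equation}\label{eq:S}
S_R(v,x)\le CR^{-2}\exp\big(-c\,(v^2/R^3+x^2/R)\big).
\end{equation}

Next, $S_R$ is the image of $S_{R/2}$ under $\cP_{R\tau^2/2}$. By Proposition~\ref{prop:step}(ii) this kernel is within $CR^{-1/2}$ of $\cQ_{R\tau^2/2}$. With \eqref{eq:Qsmooth} and \eqref{eq:S}, we get
\[
|S_R(v+y,x)-S_R(v,x)|\le CR^{-2}\big(R^{-1/2}+|y|R^{-3/2}\big)\le CR^{-5/2}\qquad(|y|\le LR).
\]
The same difference also satisfies a bound of the form \eqref{eq:S}. Take the geometric mean of the two bounds and integrate against the density of $Z'$. This gives $\E|S_R(Z)-S_R(Z')|\le C\eps^5R^{-1/4}$. By \eqref{eq:Zdensity} and \eqref{eq:S},
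\begin{equation}\label{eq:almost}
\limsup_{\eps\downarrow0}\Big|\eps^{-5}\PP(V^\eps(T)=0)-\pi^{-1/2}p(0)\int S_R\Big|\le CR^{-1/4}.
\end{equation}

\emph{Step 5 (the constant).} The rescaled force $\xi^\eps(\tau^2t)$ solves $\dd\xi=-\tau\xi\,\dd t+\dd B$ for a Brownian motion $B$, which we take to be the same for all $\eps$. Then $\tau^{-2}V^\eps(\tau^2\cdot)$ converges locally uniformly to the solution of $\dot Y+\mu\,\partial|\cdot|(Y)\ni X$, where $X\triangleq\ell+x+B$.

The zeros of $Y$ with $|X|>\mu$ are isolated, and the times with $|X|=\mu$ form a null set. Each zero with $|X|<\mu$ is followed by an interval of rest. By Fubini's theorem, for almost every $R$ the following alternative holds for almost every $(v,x)$, almost surely. Either $Y(R)\ne0$, or $Y$ vanishes near $R$ and $|X(R)|<\mu$. In the first case $V^\eps(R\tau^2)\neq0$ for small $\eps$. In the second, friction exceeds the force by a fixed margin on an interval ending at $R$, so $V^\eps(R\tau^2)=0$ for small $\eps$. By \eqref{eq:S}, a translation in $x$ and Brownian scaling,
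\[
\int S_R\longrightarrow\mu^4\,\mm(R/\mu^2)\le C\qquad\text{for almost every large }R .
\]

The map $v\mapsto Y^{v,x}(t)$ is $1$-Lipschitz and onto, so the image of Lebesgue measure under it dominates Lebesgue measure. By the Markov property, $\mm(R+t)\ge\mm(R)$. Also $\mm(1)>0$, because $Y^{v,x}(1)=0$ when $|v|$, $|x|$ and $\sup_{t\le1}|B(t)|$ are below $1/4$. So $\mm(R)$ increases to a limit in $(0,\infty)$. Letting $R\to\infty$ in \eqref{eq:almost} proves (a) and (b). \qed

\subsection{Proofs of the corollaries}\label{sec:proof-cor}
\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The first claim is the last bound of Theorem~\ref{thm:main}. For the second, write $\int fp_T\,G_s*\Delta U=\int G_s*(fp_T)\,\dd(\Delta U)$. As $s\to0$, the integrand tends to $fp_T$ at Lebesgue points and at continuity points, hence $\Delta U$-a.e. It is dominated by \eqref{eq:p} and \eqref{eq:trace}. Integrating over $a$ in \eqref{eq:K} and using \eqref{eq:main} gives the claim.
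\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dry}]
(a) Here $\cK_\eps*\Delta U=\gamma\theta+2\mu\cK_\eps$. Since $\cK_\eps$ concentrates at $0$, the limit follows from \eqref{eq:main}. The Fourier transform of $\cK_1$ at $y\ne0$ is $\int_0^\infty e^{-y^2\Gamma(a)/2}\dd a-2/y^2$. It is positive for large $y$ because $\Gamma(a)\le\cov(0)a^2$. Hence $\cK_1\ne0$.

(b) First let $f\in C_b^\infty$. By Proposition~\ref{prop:limit}, $\Lambda(f)=\lim\cE_\tau(f)$. In \eqref{eq:Es}, $(G_\tau*\tU)''$ equals $\gamma+2\mu G_{\tau+\eps^{24}}$ up to a term with negligible contribution. Integrate the term in $\gamma$ by parts. In the other two terms use $\tilde u''=2\tU'\tilde u'-2\partial_t\tilde u$. The functions $\tilde u'$ and $\partial_t\tilde u$ are polynomially bounded on $[0,T]$ and converge locally uniformly for $t<T$. The Gaussian averages of $\tU'$ at $v_0$ and at $0$ tend to $U'(v_0)$ and $-\ell$. This gives \eqref{eq:Lambda}.

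For Borel $f$, approximate by smooth functions equal to the same constant near $0$. Near $v=0$, $u$ extends past $t=T$ by that constant. The interior estimates of Lemma~\ref{lem:white} then bound $\partial_tu_t(0)$ uniformly, and both sides of \eqref{eq:Lambda} converge.
\end{proof}

\section{Comparison with numerical experiments}\label{sec:num}
No new simulations were run, and this section is not used in the proofs. We compare \eqref{eq:Lambda} with \cite[Table~2]{Guo26} for pure dry friction and exponentially correlated noise. In the present units, that experiment has $\mu=2^{-1/2}$, $v_0=2^{-3/2}$, $T=1$ and $f=\mathbf 1_{\{|v|\ge\sqrt2\}}$. Both $p_t$ and $u_t$ are known in closed form \cite{TVJ10}. The first term of \eqref{eq:Lambda} is $-0.090$, and a coarse quadrature gives $-0.063$ for the last. Thus $\Lambda(f)\approx-0.153$.

\begin{center}\small
\begin{tabular}{@{}lccccc@{}}
\toprule
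$\eps$ & $0.5$ & $0.2$ & $0.1$ & $0.05$ & $0.02$\\
\midrule
$\eps^2\Lambda(f)$ & $-0.038$ & $-0.0061$ & $-0.0015$ & $-0.00038$ & $-0.00006$\\
measured bias & $-0.0319(4)$ & $-0.00609(28)$ & $-0.00185(21)$ & $-0.00052(15)$ & $0.00001(6)$\\
\bottomrule
\end{tabular}
\end{center}
Digits in parentheses are standard errors. For $\eps\le0.2$ the prediction is within two standard errors of the measured value, with no fitted parameter.

\section{Conclusion}\label{sec:concl}
For convex potentials of polynomial growth and independent identically distributed noise components of Ornstein--Uhlenbeck type, the white-noise approximation is accurate to order $\eps^2$ in total variation. For scalar dry friction with exponentially correlated noise, the error has three parts: a bulk correction of order $\eps^2$, a layer of width $\eps$ and mass of order $\eps^2$, and an atom of mass of order $\eps^5$.

Position-dependent forces, anisotropic noise and constraints are not covered. No rate is claimed for the remainder in \eqref{eq:main}, and the constant $\mm$ has not been evaluated.

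\appendix
\begin{center}{\Large\bfseries Appendices}\end{center}

\section{The colored-noise flow}\label{app:colored}
In this appendix $U$ is convex and $L$-Lipschitz with $L\ge1$. Constants depend only on $d$, $T$ and the noise. The initial law $\rho$ of $(V^\eps,\bet)$ is arbitrary. We assume $\nabla U\in C_b^\infty$. The bounds on $\cP_t$ extend to non-smooth $U$, by \eqref{eq:stab} and the lower semicontinuity of total variation under weak convergence.

\subsection{Auxiliary lemmas}
\begin{lemma}[Convexity]\label{lem:convex}
{\rm(i)} $|J(t,s)|\le1$ and $|I-J(t,s)|\le3\df(s,t)\le3\tr(I-J(t,s))$.

{\rm(ii)} If $|x-x'|\le\delta$, then $|\nabla U(x)-\nabla U(x')|\le C\delta\,\Delta(G_{\delta^2}*U)(x)$.
\end{lemma}
\begin{proof}
(i) Since $D^2U$ is positive semidefinite, $|J|\le1$ and $|D^2U|\le\Delta U$. With $a=\int_s^t\Delta U(V^\eps)$, we get $|I-J|\le\min\{a,2\}\le3(1-e^{-a})$. If $\lambda_i\in[0,1]$ are the singular values of $J$, then $1-\prod\lambda_i\le\sum(1-\lambda_i)\le\tr(I-J)$.

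(ii) On the ball of radius $\delta$ about $x$, the gradient of a convex function is at most $C/\delta$ times its mean absolute value on the ball of radius $2\delta$ \cite[Section~6.3]{EG15}. Apply this to $U$ minus a suitable affine function, and use Poincar\'e's inequality twice. The oscillation of $\nabla U$ is then at most $C\delta$ times the mean of $\Delta U$ on the larger ball.
\end{proof}

\begin{lemma}[Change of variables]\label{lem:degree}
Let $F:\R^d\to\R^d$ be smooth with $F(x)-x$ and $DF$ bounded, and let $g$ be a continuous probability density. Its image $F_\#g$ satisfies
\[
\|F_\#g-g\|\le\int g\,|1-\det DF|+\|\det DF\|_\infty\int|g\circ F-g| .
\]
\end{lemma}
\begin{proof}
The map $F$ is proper and has degree $1$. Hence $\int fg=\int(fg)\circ F\,\det DF$ for $f\in C_c(\R^d)$. Subtract this from $\int(f\circ F)\,g$.
\end{proof}

\begin{lemma}[Shifts of the noise]\label{lem:control}
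Let $s>0$ and $\lambda=\min\{1,s/\tau\}$. There is $\omega\in L^2(0,s)$ with $\|\omega\|_{L^2}\le Cs^{-1/2}\lambda^{-m}$ such that adding $\mathbf e\,\omega\,\dd t$ to $\dd\mathbf W_i$ adds to $\xi_i^\eps$ a function $h$ on $[0,s]$ with $\int_0^sh=1$. One can arrange either of the following:
\begin{enumerate}[label={\rm(\alph*)},itemsep=0pt]
\item $h$ is supported in $[s/2,s]$, $\|h\|_{L^1}\le C\lambda^{1-m}$, and $\bet_i(s)$ is unchanged;
\item provided $s\le\tau$, $h$ is nonnegative and supported in $[0,s/2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_0(z)=\det(z+\mathbf A)$ and $\chi_1(z)=\mathbf r^\top\operatorname{adj}(z+\mathbf A)\mathbf K\mathbf e$. Then $\chi_1$ has degree less than $m$, and $\chi_1(0)=\det\mathbf A\ne0$. Let $\phi$ be smooth and vanish near $0$. The control $\omega=\chi_0(\tau\partial_t)\phi$ adds $\eps\operatorname{adj}(\tau\partial_t+\mathbf A)\mathbf K\mathbf e\,\phi$ to $\bet_i$, and so adds $h=\chi_1(\tau\partial_t)\phi$ to $\xi^\eps_i$.

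Fix a smooth probability density $\phi_0$ supported in $(1/2,1)$. For (a), take $\phi(t)=\phi_0(t/s)/(s\chi_1(0))$. For (b), prescribe $h(t)=s^{-1}\phi_0(t/s+1/2)$ and solve $\chi_1(\tau\partial_t)\phi=h$ with zero initial data on $[0,s]\subset[0,\tau]$. In both cases $|(\tau\partial_t)^j\phi|\le Cs^{-1}\lambda^{-j}$ for $j\le m$.
\end{proof}

Given such a control, let $\kappa=\|\omega\|_{L^2}$ and $\zeta=\kappa^{-2}\int_0^s\omega\,\dd B$. The vector $\zeta$ has density $G_{\kappa^{-2}}$ and is independent of $\mathbf W'\triangleq(\mathbf W_i-\zeta_i\mathbf e\int_0^\cdot\omega)_{i\le d}$. Thus
\begin{equation}\label{eq:split}
\xi^\eps=\xi'+h\,\zeta\quad\text{on }[0,s],
\end{equation}
where $\xi'$ depends only on $\bet(0)$ and $\mathbf W'$.

Cutting a translation into pieces of length at most $r$ gives $\|\rho(\cdot+a,\cdot)-\rho\|\le(|a|+r)\,\Omega(\rho,r)$. Hence, with convolutions in $v$,
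\begin{equation}\label{eq:Omega}
\Omega(\rho,r')\le2\Omega(\rho,r)\ \ (r'\ge r),\qquad r^{-1}\|\rho-G_{r^2}*\rho\|+\|\nabla_v(G_{r^2}*\rho)\|\le C\,\Omega(\rho,r).
\end{equation}
Also $r\,\Omega(\rho,r)$ is nondecreasing in $r$. By \eqref{eq:split} in case (a), $\cQ_s$ is the convolution with $G_{\kappa^{-2}}$, where $\kappa^{-1}\ge c\,\sigma(s)$, followed by a Markov kernel that commutes with translations in $v$. Therefore
\begin{equation}\label{eq:Qsmooth}
\|\nabla_v(\rho\cQ_s)\|\le C\,\Omega(\rho,\sigma(s))\le C/\sigma(s).
\end{equation}

\subsection{Regularity of the law}
\begin{proposition}[One interval]\label{prop:step}
For every initial law $\rho$ and every $s>0$:
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $\E_\rho\,\df(0,s)\le CLs\,\Omega(\rho,s)$;
\item $\|\rho\cP_s-\rho\cQ_s\|\le CLs\,\Omega(\rho,\sigma(s))\le CLs/\sigma(s)$;
\item $\Omega(\rho\cP_s,s)\le CL\,\Omega(\rho,\sigma(s))$.
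\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1 (smooth initial law).} Let $r\ge Ls$ and $\rho^r=G_{r^2}*\rho$. We show that
\begin{equation}\label{eq:smoothlaw}
\E_{\rho^r}\df(0,s)+\|\rho^r(\cP_s-\cQ_s)\|\le CLs\,\Omega(\rho,r).
\end{equation}
Condition on $\bet(0)$ and the Brownian motions. The conditional density of $V^\eps(0)$ is $g=G_{r^2/2}*\bar g$, where $\E\|\nabla\bar g\|_{L^1}\le C\Omega(\rho,r)$ by \eqref{eq:Omega}. The map $F=\Phi_{0,s}-N_{0,s}$ satisfies $|F(x)-x|\le Ls$ and $0\le\det DF\le1$. By Lemma~\ref{lem:convex}(i),
\[
\int g\,(1-\det DF)\le\int g\,\dv\big(x-F(x)\big)\dd x\le Ls\,\|\nabla\bar g\|_{L^1}.
\]
Since $\sup_{|a|\le r}G_{r^2/2}(\cdot+a)\le CG_{r^2}$, we also have $\int|g\circ F-g|\le CLs\|\nabla\bar g\|_{L^1}$. Lemma~\ref{lem:degree} gives \eqref{eq:smoothlaw}. Taking $r=Ls$ and using \eqref{eq:Omega}, we obtain (i) and
\begin{equation}\label{eq:first}
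\|\rho(\cP_s-\cQ_s)\|\le CLs\,\Omega(\rho,s).
\end{equation}

\emph{Step 2 (deterministic initial state).} We show that, for every state $z=(v,\bet(0))$,
\begin{equation}\label{eq:dirac}
\|\delta_z(\cP_s-\cQ_s)\|\le CLs/\sigma(s).
\end{equation}
First let $s\le\tau$. Use \eqref{eq:split} and condition on $\mathbf W'$. Then $V^\eps(s)=v+\int_0^s\xi'+F(\zeta)$, where
\[
|F(\zeta)-\zeta|\le Ls,\qquad DF(\zeta)=\int_0^sh(r)J(s,r)\,\dd r .
\]
With control (b), Lemma~\ref{lem:convex}(i) and Gaussian integration by parts give
\[
\E\,\df(s/2,s)\le\E\tr\big(I-DF(\zeta)\big)=\kappa^2\,\E\big[\zeta\cdot(\zeta-F(\zeta))\big]\le CL\sqrt s\,\lambda^{-m}.
\]
With control (a), $\bet(s)$ does not depend on $\zeta$. Moreover $|DF|\le\|h\|_{L^1}$ and $|I-DF|\le3\|h\|_{L^1}\df(s/2,s)$, so $|1-\det DF|\le C\|h\|_{L^1}^d\,\df(s/2,s)$. We may assume $\kappa Ls\le1$, since \eqref{eq:dirac} is trivial otherwise. Lemma~\ref{lem:degree} with $g=G_{\kappa^{-2}}$ bounds the left side of \eqref{eq:dirac} by
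\[
C\|h\|_{L^1}^d\big(\E\,\df(s/2,s)+\kappa Ls\big)\le CL\sqrt s\,\lambda^{-\nu}=CLs/\sigma(s).
\]
For $s>\tau$, write $s=ns'$ with $s'\in(\tau/2,\tau]$, and
\[
\cP_s-\cQ_s=\sum_{j=0}^{n-1}\cQ_{js'}(\cP_{s'}-\cQ_{s'})\cP_{(n-1-j)s'} .
\]
The term $j=0$ has just been bounded. By \eqref{eq:first} and \eqref{eq:Qsmooth}, the term $j\ge1$ contributes at most $CLs'/\sqrt{js'}$. The sum is at most $CL\sqrt s$, which proves \eqref{eq:dirac}.

\emph{Step 3 (interpolation).} Let $r=\max\{Ls,\sigma(s)\}$. Apply \eqref{eq:smoothlaw} to $\rho^r$ and \eqref{eq:dirac} to $\rho-\rho^r$. The latter contributes at most $Cr\,\Omega(\rho,r)\min\{1,Ls/\sigma(s)\}=CLs\,\Omega(\rho,r)$. This gives (ii). Finally, $\Omega(\rho\cP_s,s)\le\|\nabla_v(\rho\cQ_s)\|+2s^{-1}\|\rho(\cP_s-\cQ_s)\|$, so (iii) follows from (ii) and \eqref{eq:Qsmooth}.
\end{proof}

\begin{proposition}[Regularity down to the scale $s_*$]\label{prop:reg}
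Assume $L\prec1$. Uniformly in the initial law, $\Omega(\rho\cP_t,r)\prec1/\sigma(t)$ for $r\ge s_*$ and $s_*\le t\le T$. Moreover, for $0\le t'\le s-s_*$ and $s\le t\le T$,
\begin{equation}\label{eq:loss}
\E\big[\df(s,t)\mid\cF_{t'}\big]\prec\frac{t-s+s_*}{\sigma(s-t')},
\end{equation}
uniformly in the state at time $t'$.
\end{proposition}
\begin{proof}
By \eqref{eq:Omega} it suffices to take $r=s_*$. Fix an integer $n\ge T$. If $t\le ns_*$, apply Proposition~\ref{prop:step}(iii) on the last interval of length $s_*$. This gives the bound $CL/\sigma(s_*)\le C_nL/\sigma(t)$.

Otherwise let $s_0=s_*$ and $s_{j+1}=\min\{\sigma(s_j),t/n\}$. Apply (iii) on consecutive intervals of lengths $s_0,\dots,s_{n-1}$, going backward from $t$. With \eqref{eq:Omega}, this gives $\Omega(\rho\cP_t,s_*)\le(CL)^n/\sigma(s_{n-1})$. The function $\sigma$ is increasing, $\sigma(s)\ge s$ on $[s_*,1]$, and its $n$-th iterate at $s_*$ is $\eps^{5/2^{n+1}}$. Hence
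\[
\sigma(s_{n-1})=\min\big\{\eps^{5/2^{n+1}},\,\sigma(t/n)\big\}.
\]
As $n$ is arbitrary, the first claim follows. For \eqref{eq:loss}, start the process at time $t'$ and apply Proposition~\ref{prop:step}(i) on $[s,t+s_*]$.
\end{proof}

\section{The law of the white-noise velocity}\label{app:white}
Let $g_t(v)\triangleq t^{-d/2}(1+|v-v_0|^2/t)^{-n}$, where $n$ may be taken as large as needed. For a convex $H$ of polynomial growth, integration by parts gives
\begin{equation}\label{eq:trace}
\int g_t\,\dd(\Delta H)\le Ct^{-1/2}\int g_t\,|\nabla H|\,\dd v .
\end{equation}
For $t\le T$ the right side is at most $Ct^{-1/2}$ if $H$ satisfies Assumption~\ref{ass:U}, and at most $CLt^{-1/2}$ if $H$ is $L$-Lipschitz. We also set $j_t\triangleq\nabla p_t+2p_t\nabla U$.

\begin{lemma}[Interior estimates]\label{lem:white}
Let $|f|\le1$. The density $p_t$ is continuous and positive. With constants that depend on $U$ only through $C_U$ and $n_U$,
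\begin{gather}
p_t+\sqrt t\,\big(|\nabla p_t|+|j_t|\big)+t\,|\partial_tp_t|\le Cg_t\qquad(0<t\le T),\label{eq:p}\\
\sqrt{T-t}\,|\nabla u_t|+(T-t)\,|\partial_tu_t|\le C(1+|v|)^C\qquad(0\le t<T),\label{eq:u}\\
|\partial_t\Delta u_t(v)|+\frac{|\nabla u_t(v)-\nabla u_0(v_0)|}{t+|v-v_0|^{1/2}}\le C(1+|v|)^C\qquad(0\le t\le T/2).\label{eq:u0}
\end{gather}
Suppose that potentials $U^n$ satisfy Assumption~\ref{ass:U} uniformly and converge locally uniformly to $U$, and that $f^n\to f$ weakly$^*$ in $L^\infty$ with $|f^n|\le1$. Then the corresponding continuous functions $p,j,\partial_tp$ (for $t>0$) and $u,\nabla u,\partial_tu$ (for $t<T$) converge locally uniformly.
\end{lemma}
\begin{proof}
We use the following standard fact \cite[Chapter~VII]{Lie96}. Let $z$ solve $\partial_tz=\frac12\Delta z+\beta\cdot\nabla z$ in the unit parabolic cylinder, with $|\beta|\le1$. Then $z$ and $\nabla z$ are bounded in $C^{1/2}$, and $\partial_tz$ in $L^2$, on smaller cylinders by $C\|z\|_{L^1}$. This follows from the local maximum principle and the interior $W^{2,1}_q$ estimates. If $\beta$ does not depend on time, it applies in turn to every $\partial_t^lz$.

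Let $U$ be smooth. Both $P_tf$ and $w_t\triangleq e^{2U}p_t$ solve $\partial_tz=\cL z$, and $j_t=e^{-2U}\nabla w_t$. Rescale the cylinder at $(t,v)$ of radius $c\min\{\sqrt t,(1+|v|)^{-n_U}\}$ to unit size. There the rescaled drift is at most $1$ and $U$ has bounded oscillation. For $P_tf$ this gives \eqref{eq:u} and \eqref{eq:u0}, using $\Delta u=2\nabla U\cdot\nabla u-2\partial_tu$. For $w$ it gives \eqref{eq:p}, because $|V^0(t)-v_0|/\sqrt t$ has bounded moments of all orders by \eqref{eq:apriori}.

By \eqref{eq:apriori} and \eqref{eq:stab}, the transition laws for $U^n$ converge weakly. The local H\"older bounds upgrade this to locally uniform and $L^1$ convergence of the densities. Hence $u^n\to u$ pointwise, and the derivatives converge by compactness. This also extends the bounds to non-smooth $U$. Positivity follows from the strong maximum principle for $w$.
\end{proof}

In the rest of this appendix, tildes refer to the potential \eqref{eq:tU}.

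\begin{lemma}[Second derivatives]\label{lem:hess}
If $f\in C_b^\infty$, $|f|\le1$ and $|\nabla f|\le C\eps^{-3}$, then $\|D^2\widetilde P_sf\|_\infty\prec s^{-1/2}\min\{s^{-1/2},\eps^{-3}\}$ for $0<s\le T$.
\end{lemma}
\begin{proof}
Let $z_s=\nabla\widetilde P_sf$ and $n_s=\min\{s^{-1/2},\eps^{-3}\}$. The white-noise flow is a contraction. Differentiating under the expectation, or using Bismut's formula, gives $|z_s|\le Cn_s$. By Duhamel's formula,
\[
z_s=G_{s/2}*z_{s/2}-\int_{s/2}^s\nabla G_{s-r}*(\nabla\tU\cdot z_r)\,\dd r .
\]
For $\alpha\in(0,1)$, this bounds the H\"older seminorm by $[z_s]_\alpha\le C_\alpha Ls^{-\alpha/2}n_s$. Also $[\nabla\tU]_\alpha\le CL\eps^{-12\alpha}$. Differentiate the formula and use $\|D^2G_r*\phi\|_\infty\le Cr^{\alpha/2-1}[\phi]_\alpha$. This gives $|Dz_s|\le Cs^{-1/2}n_s+C_\alpha L^2\eps^{-12\alpha}n_s$, and $\alpha$ is arbitrary.
\end{proof}

For $s>0$ and $f\in C_b^\infty$, with $\tilde u_t=\widetilde P_{T-t}f$, define
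\begin{equation}\label{eq:Es}
\cE_s(f)\triangleq-\frac12\,G_s*\Delta\tilde u_0(v_0)-\frac12\int_0^T\!\!\int\tilde p_t\,D^2(G_s*\tU):D^2\tilde u_t\,\dd v\,\dd t .
\end{equation}

\begin{proposition}[The leading term]\label{prop:limit}
For $f\in C_b^\infty$ with $|f|\le1$,
\[
|\cE_s(f)|+\|p_T\,G_s*\Delta U\|_{L^1}\le C(1+s)^C .
\]
There is $r_T\in L^1$, depending only on $U$, $v_0$ and $T$, such that for every fixed $a>0$
\[
\sup_{f\in C_b^\infty,\ |f|\le1}\Big|\cE_{a\tau}(f)-\int f\,\big(r_T+p_T\,G_{a\tau}*\Delta U\big)\Big|\longrightarrow0\qquad(\eps\downarrow0).
\]
\end{proposition}
\begin{proof}
\emph{Step 1 (removing $D^2u$).} In this step we drop the tildes. Let $H=G_s*U$, $y_0=\nabla u_0(v_0)$ and $y=\nabla u-y_0$. Since $(\partial_t+\cL)\nabla u=D^2U\,\nabla u$,
\[
(\partial_t+\cL)(\nabla H\cdot y)=D^2H:D^2u+\big(\tfrac12\nabla\Delta H-D^2H\,\nabla U\big)\cdot y+\nabla H\cdot D^2U\,\nabla u .
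\]
Integrate this against $p_t\,\dd v\,\dd t$. The left side gives $\int p_T\nabla H\cdot(\nabla f-y_0)$, because $y$ vanishes at $(0,v_0)$. In the term with $\nabla\Delta H$, integrate by parts and use
\[
\dv(py)=j\cdot y+2p\,\nabla U\cdot y_0-2p\,\partial_tu .
\]
Then use $p_Tf=\int_0^T\partial_t(\frac tTp_tu_t)\,\dd t$, and integrate by parts in the term with $\nabla f$. The result is
\begin{equation}\label{eq:identity}
\begin{aligned}
\cE_s(f)-\int fp_T\Delta H={}&G_s*\big(\partial_tu_0-\nabla U\cdot\nabla u_0\big)(v_0)+\frac12\int\nabla H\cdot\big(f\nabla p_T+p_T\,y_0\big)\\
&-\frac12\int_0^T\!\!\int\Big(\Theta_t\,\Delta H+p_t\big(\nabla u_t\cdot\beta_1+y_0\cdot\beta_2\big)\Big)\dd v\,\dd t ,
\end{aligned}
\end{equation}
where
\begin{gather*}
\Theta_t\triangleq\tfrac12\,j_t\cdot(\nabla u_t-y_0)+\tfrac1T\big(p_tu_t+t\,u_t\,\partial_tp_t-(T-t)\,p_t\,\partial_tu_t\big),\qquad
\beta_1\triangleq D^2H\,\nabla U-D^2U\,\nabla H,\\
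\beta_2\triangleq\Delta H\,\nabla U-D^2H\,\nabla U=\dv\big(\nabla U\otimes\nabla H-(\nabla U\cdot\nabla H)I\big).
\end{gather*}
By Lemma~\ref{lem:white}, $|\Theta_t|+p_t|\nabla u_t|\le C(t^{-1/4}+(T-t)^{-1/2})g_t$. By convexity,
\[
|\beta_1|+|\beta_2|\le C(1+|v|+\sqrt s)^{n_U}(\Delta U+\Delta H).
\]
By \eqref{eq:trace}, the last spatial integral in \eqref{eq:identity} is therefore at most $C(1+s)^C(t^{-3/4}+(T-t)^{-1/2})$. For bounded $s$ its tails are uniformly small, since the exponent in $g_t$ is arbitrary. The other terms, and $\|p_T\,G_s*\Delta U\|_{L^1}$ for the original potential, are bounded in the same way. This proves the first claim.

\emph{Step 2 (limits of the coefficients).} Let $s=a\tau$ and $\eps\to0$. Both $\tU$ and $H=G_s*\tU$ converge to $U$ locally uniformly. By convexity their gradients converge in $L^2_{\rm loc}$. The functions $\Delta H$, $\beta_1$ and $\beta_2$ are bounded in $L^1_{\rm loc}$. Hence $\Delta H\to\Delta U$ vaguely, and $\beta_2$ converges vaguely to the Radon measure
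\[
\beta_U\triangleq\dv\big(\nabla U\otimes\nabla U-|\nabla U|^2I\big).
\]
For a vector field $\psi\in C_c^1$, the symmetry of $G_s$ gives
\[
\int\psi\cdot\beta_1=\int D^2\tU:\big[G_s*(\psi\otimes\nabla\tU)-\psi\otimes G_s*\nabla\tU\big].
\]
The bracket is at most $C\sqrt s\,g_T$. So $\beta_1\to0$ vaguely. Finally, $G_s*\nabla\tU(v_0)$ converges to
\[
k_0\triangleq\lim_{s\downarrow0}G_s*\nabla U(v_0)=\int z\,U'(v_0;z)\,G_1(z)\,\dd z ,
\]
where $U'(v_0;z)$ is the directional derivative.

\emph{Step 3 (the function $r_T$).} For bounded Borel $f$, with $u$, $p$, $y_0$ and $\Theta$ built from $U$, set
\begin{equation}\label{eq:rT}
\begin{aligned}
\int f\,r_T\triangleq{}&\partial_tu_0(v_0)-k_0\cdot y_0+\frac12\int\nabla U\cdot\big(f\nabla p_T+p_T\,y_0\big)\dd v\\
&-\frac12\int_0^T\Big(\int\Theta_t\,\dd(\Delta U)+y_0\cdot\int p_t\,\dd\beta_U\Big)\dd t .
\end{aligned}
\end{equation}
The right side is linear in $f$. By Lemma~\ref{lem:white} and the domination of Step~1, it is continuous along bounded weakly$^*$ convergent sequences. So it defines an absolutely continuous finite measure, and $r_T\in L^1$.

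Now let $\eps_n\to0$ and $f^n\in C_b^\infty$ with $|f^n|\le1$. Along a subsequence, $f^n\to f$ weakly$^*$. By Lemma~\ref{lem:white}, Step~2 and dominated convergence, the right side of \eqref{eq:identity} for $f^n$ tends to $\int fr_T=\lim\int f^nr_T$. As the sequence is arbitrary, that right side differs from $\int fr_T$ by $o(1)$ uniformly in $f$.

It remains to note that $\tilde p_T\Delta H-p_T\,G_s*\Delta U\to0$ in $L^1$. Indeed, $\tilde p_T\to p_T$ locally uniformly and the tails are uniformly small. Moreover $\Delta G_s*(\tU-U)\to0$ locally uniformly, because $\tU-U=O_\prec(\eps^{12})$ on compact sets and $s=a\eps^2$.
\end{proof}

\end{document}
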